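# Complexity dichotomies for split systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify linearly coupled systems of variational inequalities, and split problems formed from two such systems, by their worst-case number of operator evaluations. The coupling matrices are fixed. Each operator ranges over a class of Lipschitz mappings defined by strictly feasible quadratic inequalities, such as inverse strong monotonicity. For solvable split problems, with given bounds on a solution and on the linear operator, there are only two possibilities. In the first, all solution sets are convex, and a half-space method of extragradient type converges weakly and reaches accuracy $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ evaluations in any dimension. In the second, a fixed accuracy requires exponentially many evaluations in the dimension, even with randomization. A finite-dimensional criterion separates the two cases. For a single system on a bounded set we prove a dichotomy with a different boundary, and we determine how it changes for gradient operators. As an application, we find the exact tractable parameter range of the split modified system of variational inequality problems.

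**MSC:** 47J20; 47H09; 65K15; 68Q25

**Keywords:** Split system of variational inequalities; Extragradient method; Fixed point; Query complexity; Dichotomy

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. For $D:H\to H$, the variational inequality $VI(C,D)$ asks for $x\in C$ with $\langle Dx,y-x\rangle\ge0$ for every $y\in C$. The mapping $D$ is *$d$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge d\|Dx-Dy\|^2$ for all $x,y$.

Korpelevich's extragradient method [13] requires only that $D$ be monotone and Lipschitz. Censor, Gibali and Reich [6] showed that its second projection can be taken onto a half-space. They also introduced split variational inequalities [7].

Systems in which each operator is evaluated at another unknown were studied by Verma [24] and by Ceng, Wang and Yao [5]. Sripattanet and Kangtunyakarn [22, 23] considered
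$$
\begin{aligned}
x_1&=P_C(I-\zeta D_1)(ax_1+(1-a)x_2),\\
x_2&=P_C(I-\zeta D_2)(ax_1+(1-a)x_3),\\
x_3&=P_C(I-\zeta D_3)x_1 .
\end{aligned}\tag{1}
$$
Their *split modified system of variational inequality problems* (SMSVIP) also requires $(Ax_1,Ax_2,Ax_3)$ to solve a second system of this form, with data $Q,\bar\zeta,\bar D_i$. Here $A$ is a bounded linear operator. In [23] they add a constraint $Sx_1=x_1$, with $S$ nonexpansive, and propose a subgradient extragradient method.

Their convergence theorem assumes that the $D_i$ and $\bar D_i$ are $d$- and $\bar d$-inverse strongly monotone, that $\zeta<2d$ and $\bar\zeta<2\bar d$, and that one point and its image solve the six uncoupled inequalities. The number $\zeta$ is part of problem (1), so it cannot be reduced like a step size. Which of these restrictions belong to the problem, and which to the method?

We answer this question for all systems of the form
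$$
x_i=P_CM_i(x),\qquad M_i(x)=\sum_{j\in J_i}T_j\big((Wx)_j\big),\qquad i=1,\dots,m. \tag{2}
$$
Here $W$ is any real matrix, the sets $J_i$ are disjoint, and each $T_j$ ranges over a class as in Definition 2.1. The matrix, the index sets and the classes form a *pattern*. The results below concern the worst case over normalized instances, with constants depending on the patterns.

* **Split problems** (Theorem 3.1) either can be solved with $\mathrm{poly}(1/\varepsilon)$ evaluations in every dimension or are exponentially hard. The first case occurs exactly when all solution sets are convex, and one half-space method covers all of it.
* **Single systems** (Theorem 3.2) can be solved with $O(1/\varepsilon)$ evaluations if positive weights make each strongly connected component monotone. Otherwise they are exponentially hard, and in infinite dimension they may have no approximate solution. For gradients with two-sided curvature bounds, the only additional tractable components are those with one unknown.
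* **The SMSVIP** with $0<a<1$ (Theorem 4.2) is tractable exactly when
$$
\zeta\le\zeta^*(a):=2d\,\frac{2+\sqrt{1-a}}{2-a+\sqrt{1-a}}. \tag{3}
$$
No bound on $\bar\zeta$ and no common solution of the uncoupled inequalities is needed. If the $D_i$ are only monotone and Lipschitz, the problem is exponentially hard for every $\zeta>0$.

Weighted monotonicity goes back to Rosen [18], and Parise and Ozdaglar [17] give related sufficient conditions for network games. Recent complexity results treat particular games [10] and particular feasible sets [1]. We are not aware of an earlier classification covering all patterns.

Several ingredients come from elsewhere. Multipliers for quadratic constraints are standard in diagonal stability [2] and robust control [15, 20]. Projection onto a separating half-space follows [9, 21]. Hiding a small bump is the classical device of Nemirovsky and Yudin [16]. Lemma 2.8 is a smooth version of the hidden path of Hirsch, Papadimitriou and Vavasis [12]; see [19] for a Euclidean version and [14] for the infinite-dimensional phenomenon. The encoding of a vector field as a partial gradient is used in [8].

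## 2 Preliminaries

Matrices act on tuples of vectors in the usual way. For $E=\mathbb R^r$ and a Hilbert space $X$, put $E\otimes X=X^r$. For $e\in E$, $s\in X$ and $y\in X^r$, write $e\otimes s=(e^1s,\dots,e^rs)$ and $e\cdot y=\sum_l e^ly_l$. The standard basis of $\mathbb R^m$ is $\mathbf b_1,\dots,\mathbf b_m$. The letter $K$ denotes constants that depend only on the patterns.

If $\omega$ is uniform on $\{\pm n^{-1/2}\}^n$, $\|s\|=1$ and $t>0$, Hoeffding's inequality gives
$$
\Pr(\langle s,\omega\rangle\ge t)\le e^{-nt^2/2}. \tag{4}
$$

**Definition 2.1** A *class* $\mathcal K$ is a finite list of forms
$$
q(u,v)=\alpha\|u\|^2+\beta\langle u,v\rangle-\gamma\|v\|^2,\qquad \gamma\ge0,\quad(\beta,\gamma)\ne(0,0).
$$
We require that at least one form have $\gamma>0$, and that some $c\in\mathbb R$ satisfy $q(1,c)>0$ for every form. A class with just one form is *simple*.

A pair $(u,v)$ is *admissible* if all the forms are nonnegative at it, and *slack* if all are positive. We write $T\in\mathcal K$ if $T:H\to H$ and $(x-y,Tx-Ty)$ is always admissible.

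The members of a class have a common Lipschitz constant. The mappings $I-\zeta D$ with $D$ $d$-inverse strongly monotone form a simple class. Those with $D$ monotone and $\ell$-Lipschitz form a class with two forms. The gradients in a simple class are the gradients of functions with prescribed upper and lower curvature bounds.

**Definition 2.2** A *pattern* $\mathcal P$ consists of a partition of $\{1,\dots,k\}$ into nonempty sets $J_1,\dots,J_m$, a matrix $W\in\mathbb R^{k\times m}$, and classes $\mathcal K_j$ with numbers $c_j$ as above. An *instance* is a system (2) with $T_j\in\mathcal K_j$. It is a *gradient instance* if every $T_j$ is a gradient. An *$\varepsilon$-solution* is a tuple $x$ with $\|x_i-P_CM_i(x)\|\le\varepsilon$ for all $i$.

Let $\bar{\mathcal P}$ be a second pattern with the same $m$. A *split instance* consists of an instance of $\mathcal P$ on $C\subset H_1$, an instance of $\bar{\mathcal P}$ on $Q\subset H_2$, a bounded linear $A:H_1\to H_2$, and a nonexpansive $S:H_1\to H_1$. Its $\varepsilon$-solutions are the $x$ such that $x$ and $Ax=(Ax_i)_i$ are $\varepsilon$-solutions of the two systems and $\|x_1-Sx_1\|\le\varepsilon$. A solution is a $0$-solution.

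An instance is *normalized* if $C$ lies in the unit ball. A split instance is *normalized* if $\|A\|\le1$ and some solution has $\|x_i\|\le1$ for all $i$. Classes are invariant under $T\mapsto\lambda^{-1}T(\lambda\,\cdot)$. Hence rescaling normalizes every instance with bounded $C$ and every solvable split instance.

A *query* is one evaluation of an operator, a projection, $A$ or $A^*$. A collection of instances is *exponentially hard* if there are $\varepsilon_0,c,K>0$ with the following property for all large $n$. No randomized algorithm making at most $e^{cn}$ queries finds an $\varepsilon_0$-solution with probability at least $1/2$ on every member whose spaces have dimension at most $Kn$.

The next definition describes the possible differences between two solutions.

**Definition 2.3** A *configuration* is a pair $(\xi,v)\in E^m\times E^k$, with $E$ Euclidean, such that each $((W\xi)_j,v_j)$ is admissible for $\mathcal K_j$. Put
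$$
f_i(\xi,v)=\Big\langle\xi_i,\ \xi_i-\sum_{j\in J_i}v_j\Big\rangle .
$$
The configuration is *null* if every $f_i\le0$.

(a) Let $V\subset\mathbb R^m$ be the span of all vectors $(\langle\xi_i,e\rangle)_i$, where $(\xi,v)$ is a null configuration of $\mathcal P$ and $e\in E$. The pair $(\mathcal P,\bar{\mathcal P})$ is *rigid* if no null configuration of $\mathcal P$ has a slack pair, and no null configuration $(\bar\xi,\bar v)$ of $\bar{\mathcal P}$ with $\bar\xi\in V\otimes E$ has a slack pair.

(b) For $i\ne l$, draw an edge $i\to l$ if $W_{jl}\ne0$ for some $j\in J_i$. A strongly connected component $\Sigma$ is *monotone* if there are weights $p_i>0$ such that $\sum_{i\in\Sigma}p_if_i\ge0$ for every configuration with $\xi_i=0$ outside $\Sigma$.

These conditions depend only on the Gram matrices of configurations, so they are finite-dimensional semidefinite conditions. Under orthogonal sums of configurations, the values of all the forms add.

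Call a linear mapping $L$ on $E$ *interior* to $\mathcal K$ if $(w,Lw)$ is slack for every $w\ne0$. Its action on $E\otimes X$ then remains in $\mathcal K$ after adding any mapping with sufficiently small Lipschitz constant. The allowed constant does not depend on $X$.

**Lemma 2.4** *Let $(u,v)$ be admissible, with $\dim E$ even. There is a linear $L\in\mathcal K$ with $Lu=v$ which is interior if the pair is slack and symmetric if $\mathcal K$ is simple. Moreover, $(1-t)L+tcI$ is interior for $0<t\le1$.*

*Proof* If $u=0$, then $v=0$ and we take $L=cI$. Suppose $u\ne0$. If $\mathcal K$ is not simple, write $v=\lambda u+\mu Ou$ with $O$ orthogonal and skew-symmetric. If it is simple, its form is $\gamma(\varrho^2\|u\|^2-\|v-\lambda u\|^2)$ for some $\lambda,\varrho$, and we write $v=\lambda u+\mu Ou$ with $O$ orthogonal and symmetric.

In both cases $L=\lambda I+\mu O$ satisfies $q(w,Lw)=q(u,v)\|w\|^2/\|u\|^2$. The last assertion follows from concavity of $q$ in its second argument. □

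**Lemma 2.5** *If a component $\Sigma$ is not monotone, some configuration has $\xi_i=0$ outside $\Sigma$ and $f_i<0$ for all $i\in\Sigma$.*

*Proof* The vectors $(f_i)_{i\in\Sigma}$ of configurations supported on $\Sigma$ form a convex cone. Suppose that it misses the open negative orthant. Separation gives a nonzero $p\ge0$ with $\sum p_if_i\ge0$ on the cone. Since $\Sigma$ is not monotone, some weight vanishes. Hence $\Sigma$ contains an edge $i\to l$ with $p_i>0=p_l$.

Choose $c_j'$ near $c_j$ so that $\lambda=\sum_{j\in J_i}c_j'W_{jl}\ne0$. Take scalars $\xi_l=1$ and $\xi_i=t$, all other $\xi$'s zero, and $v_j=c'_j(W\xi)_j$. The weighted sum equals $-p_i\lambda t+O(t^2)$, which is negative for some $t$. This is a contradiction. □

Let $F_\iota(\xi,v)$ enumerate the forms $-f_i$ and $q((W\xi)_j,v_j)$, $q\in\mathcal K_j$. Define $\bar F_\iota$ in the same way. Call $F_\iota$ *tight* if it vanishes on all null configurations. Call $\bar F_\iota$ *tight* if it vanishes on all null configurations with $\bar\xi\in V\otimes E$.

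**Lemma 2.6** *Let $(\mathcal P,\bar{\mathcal P})$ be rigid. Then all $-f_i$ and $-\bar f_i$ are tight, and each operator has at least one tight form. There are $K,\nu\ge0$ such that, for each $\eta\in(0,1]$, some multipliers $p_\iota,\bar p_\iota\in[0,K\eta^{-\nu}]$ are at least $1$ on the tight forms and satisfy*
$$
\sum p_\iota F_\iota(\xi,v)+\sum\bar p_\iota\bar F_\iota(A\xi,\bar v)\le2\eta\big(\|\xi\|^2+\|v\|^2+\|\bar v\|^2\big) \tag{5}
$$
*for all Hilbert spaces $H_1,H_2$, all $\|A\|\le1$ and all tuples $\xi,v,\bar v$.*

*Proof* If no form of some operator were tight, an orthogonal sum of null configurations would have a slack pair. Next suppose that a null configuration has $f_i<0$. Then $v_j\ne0$, and hence $(W\xi)_j\ne0$, for some $j\in J_i$. Moving $v_j$ slightly towards $c_j(W\xi)_j$ makes that pair slack and keeps the configuration null. Both arguments also apply to $\bar{\mathcal P}$ on $V\otimes E$.

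Identify forms with symmetric matrices. By the bipolar theorem, if a form $G$ is nonpositive on every positive semidefinite Gram matrix on which $G_1,\dots,G_N$ are nonnegative, then for each $\eta>0$ there are $\lambda_l\ge0$ with $G+\sum\lambda_lG_l\preceq\eta I$.

Put $\Delta(\xi)=\sum_\lambda\|\sum_i\lambda_i\xi_i\|^2$, where $\lambda$ runs through an orthonormal basis of $V^\perp$. Thus $\Delta$ vanishes exactly on $V\otimes E$. Apply the preceding fact to the sum of the tight barred forms, with constraints $\bar F_\iota$ and $-\Delta$. We obtain $\bar p$ and $\mu\ge0$ with
$$\sum\bar p_\iota\bar F_\iota-\mu\Delta\preceq\eta I.$$
Apply it again to $\mu\Delta$ plus the sum of the tight unbarred forms, with constraints $F_\iota$. We obtain $p$ with
$$\sum p_\iota F_\iota+\mu\Delta\preceq\eta I.$$
Since $\Delta(A\xi)\le\Delta(\xi)$, adding these inequalities gives (5).

The set of $(\eta,\mu,p,\bar p)$ satisfying the two matrix inequalities and the stated lower bounds is semialgebraic. The infimum of the largest multiplier is therefore a finite, nonincreasing, semialgebraic function of $\eta$. Such a function is $O(\eta^{-\nu})$ for some $\nu$ [3, Sect. 2.6]. □

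The last two lemmas are needed only for single systems.

**Lemma 2.7** ([11]; [4, Theorem 4.1]) *Let $F$ be monotone and $L$-Lipschitz on a Hilbert space, and let $B$ be nonempty, closed and convex, with diameter $R<\infty$. Then $VI(B,F)$ has a solution. In finite dimension, $O(N)$ evaluations of $F$ and $P_B$ give $x\in B$ with $\operatorname{dist}(-Fx,N_B(x))=O(LR/N)$, where $N_B$ is the normal cone.*

For $g:X\to X$ and $\|s\|\le1$, put $\operatorname{gap}_g(s)=\langle g(s),s\rangle+\|g(s)\|$. Also put $\chi(y)=y/\sqrt{1+\|y\|^2}$.

**Lemma 2.8** *There are absolute constants $K_*,c_*>0$ such that the following hold for the set $\mathcal G(X)$ of $C^2$ mappings with $\|g\|,\|g'\|,\|g''\|\le K_*$.*

(i) *If $\dim X=\infty$, some $g\in\mathcal G(X)$ has $\operatorname{gap}_g\ge c_*$ throughout the unit ball.*

(ii) *For large $n$, no randomized algorithm using at most $e^{c_*n}$ evaluations of $(g,g')$ finds a point with $\operatorname{gap}_g<c_*$ with probability at least $1/2$ for every $g\in\mathcal G(\mathbb R^n)$.*

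*Proof* **The curve.** Choose a smooth $\varphi:\mathbb R\to[0,4]$ that vanishes outside $(0,4)$, is nondecreasing on $(-\infty,3]$, and equals $t$ on $[1,3]$. Let $\varphi_0(t)=t$ for $t\le1$ and $\varphi_0=\varphi$ on $[1,\infty)$. Given $N\ge3$ and unit vectors with $|\langle\omega_i,\omega_j\rangle|\le1/100$ for $i\ne j$, put
$$
\Gamma(t)=\varphi_0(t)\omega_0+\sum_{j=1}^N\varphi(t-j)\omega_j,\qquad -3<t<N+1.
$$
At most four terms are nonzero. Hence $\|\Gamma\|\le16$, and each derivative of $\Gamma$ has an absolute bound.

A combination of at most eight of the $\omega_j$ has norm at least half its largest absolute coefficient. For $t'<t$, consider the index $j=0$ if $t<3$, and the index with $t-j\in[2,3)$ otherwise. This gives
$$
\|\Gamma(t)-\Gamma(t')\|\ge\tfrac12\min\{t-t',1\},\qquad\|\Gamma'\|\ge\tfrac12. \tag{6}
$$
For $t\ge1$ and $\lambda\in[0,1]$, the index $j=\lfloor t\rfloor-1$ gives
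$$
\|(1-\lambda)\Gamma(t)+\lambda\Gamma'(t)\|\ge\tfrac12,\qquad\langle\Gamma(t),\omega_j\rangle\ge\tfrac34. \tag{7}
$$

For a small absolute $\varrho>0$, consider the tube of points $s=\Gamma(t)+w$ with $w\perp\Gamma'(t)$ and $\|w\|<4\varrho$. This representation is unique. Indeed, by (6), two parameters for the same $s$ differ by at most $16\varrho$. Between them, $\langle\Gamma(t)-s,\Gamma'(t)\rangle$ has derivative at least $1/4-O(\varrho)$, so it cannot vanish twice. By the implicit function theorem, the tube is open and $t,w$ are smooth in $s$, with absolute bounds on their first two derivatives.

**The field.** Choose smooth cutoffs with absolute derivative bounds as follows:

* $\vartheta(t)\in[0,1]$ equals $1$ on $[-1,N-1]$ and $0$ outside $(-2,N)$, and for $t\le0$ it does not depend on $N$;
* $\lambda(\|w\|)\in[0,1]$ equals $1$ for $\|w\|\le2\varrho$ and $0$ for $\|w\|\ge3\varrho$;
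* $\psi(\|w\|)$ equals $-1$ for $\|w\|\le\varrho$ and $1$ for $\|w\|\ge2\varrho$.

Put $g_N(s)=s+\vartheta\lambda(\psi\Gamma'(t)-\Gamma(t))$ in the tube and $g_N(s)=s$ elsewhere. The correction is supported in a closed subset of the tube, so $g_N$ is smooth.

We claim that $\|g_N\|\ge\varrho$ except in the *end* of the tube, where $t>N-1$. Outside the tube, $\|s\|\ge4\varrho$. For $t\le1$,
$$g_N(s)=w+[t+\vartheta\lambda(\psi-t)]\omega_0,\qquad w\perp\omega_0,$$
and the bracket is at most $-1$ when $\|w\|\le\varrho$. For $1\le t\le N-1$ and $\|w\|\le2\varrho$, the orthogonal sum $g_N=w+\psi\Gamma'$ has norm at least $\varrho$. In the remaining case, (7) gives $\|g_N\|\ge1/2-4\varrho$. This proves the claim.

Set $g(s)=\chi(g_N(34s))$. Then $g\in\mathcal G(X)$ for an absolute $K_*$. Since $\langle g(s),s\rangle\ge0$ when $\|s\|\ge1/2$, we have $\operatorname{gap}_g(s)\ge\|g(s)\|/2$ on the unit ball. Thus the gap is at least $\varrho/4$ unless $34s$ is in the end. Orthonormal $\omega_j$ and $N=\infty$ prove (i).

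**The lower bound.** It suffices to consider an algorithm that queries $g_N$ and its derivative and must output a point of the end. Suppose that it makes $L$ queries, and count its output as query $L+1$. Take $N=3L+3$ and independent $\omega_j$ as in (4).

Run the algorithm with its $l$th query $s_l$ answered by $g_{3l}$, or by the identity if that field is undefined. Then $s_l$ is independent of the $\omega_j$ with $j\ge3l-2$. By (4), except with probability $2(N+1)^2e^{-n/20000}$, the vectors are nearly orthogonal as required and no pair $l$, $j\ge3l-2$ satisfies
$$\|s_l\|\le17,\qquad\langle s_l,\omega_j\rangle\ge\tfrac12.$$
On this event, (7) shows that $s_l$ is not in the part of the tube with $t\ge3l-1$. Hence $g_{3l}=g_N$ near $s_l$. The run is therefore the true run on $g_N$, and its output misses the end. This proves (ii). □

## 3 Main results

Consider a normalized split instance of a rigid pair. In the variable $z=(x,v,\bar v)\in H_1^m\times H_1^k\times H_2^{\bar k}$, it consists of the equations
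$$
\begin{gathered}
v_j=T_j((Wx)_j),\qquad \bar v_j=\bar T_j((\bar WAx)_j),\\
x_i=P_C\sum_{j\in J_i}v_j,\qquad Ax_i=P_Q\sum_{j\in\bar J_i}\bar v_j,\qquad x_1=Sx_1 .
\end{gathered}\tag{8}
$$
List each equation once for every form satisfied by its operator according to the following rule. For $T_j$ and $\bar T_j$ use the forms of their classes, for projections use $\langle u,v\rangle-\|v\|^2$, and for $S$ use $\|u\|^2-\|v\|^2$.

Entry $\iota$ of the list reads $\ell''_\iota z=U_\iota(\ell'_\iota z)$. Here $\ell_\iota=(\ell_\iota',\ell_\iota'')$ is linear, and the entry carries a form $q_\iota$ with coefficients $\alpha_\iota,\beta_\iota,\gamma_\iota$. The forms $q_\iota\circ\ell_\iota$ are those in (5), together with the zero form for $S$. We denote all their multipliers by $p_\iota$, and give the last form multiplier $1$.

Define the residuals and the extragradient corrections
$$
\begin{gathered}
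r_\iota=U_\iota(\ell'_\iota z)-\ell''_\iota z,\qquad r(z)=\max_\iota\|r_\iota\|,\\
w_\iota=\big(-\tau\beta_\iota r_\iota,\ U_\iota(\ell'_\iota z-\tau\beta_\iota r_\iota)-\ell''_\iota z\big).
\end{gathered}
$$
If $\beta_\iota=0$, then $q_\iota(w_\iota)=-\gamma_\iota\|r_\iota\|^2$. Otherwise, Lipschitz continuity gives $q_\iota(w_\iota)\le(-\tau\beta_\iota^2+K\tau^2)\|r_\iota\|^2$. We can therefore fix $\tau,c_0>0$, depending only on the patterns, such that
$$
q_\iota(w_\iota)\le-c_0\|r_\iota\|^2. \tag{9}
$$

Let $q_\iota[\cdot,\cdot]$ be the symmetric bilinear form of $q_\iota$. Using the multipliers for $\eta$, define the vector $G(z,\eta)$ by
$$
\langle G(z,\eta),h\rangle=2\sum_\iota p_\iota\,q_\iota[\ell_\iota h,w_\iota]\quad\text{for all }h.
$$
It is computed with at most $K$ queries, and $\|G(z,\eta)\|\le K\eta^{-\nu}r(z)$.

Put $z_0=(0,(T_j0)_j,(\bar T_j0)_j)$. By normalization, some solution $z^*$ of (8) satisfies $\|z_0-z^*\|\le R$, where $R>0$ depends only on the patterns.

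**Algorithm 1** Start at $z_0$, with $n=0$.

*Step 1.* If $r(z_n)=0$, stop. Otherwise compute
$$\eta_n=\min\{1,\ c_0r(z_n)^2/(16R^2)\},\qquad G_n=G(z_n,\eta_n).$$

*Step 2.* Let $z_{n+1}$ be the projection of $z_n$ onto the half-space
$$
\mathcal H_n=\{z:\langle G_n,z_n-z\rangle\ge c_0r(z_n)^2/2\}.
$$
Increase $n$ by one and repeat.

**Theorem 3.1** *Let $\mathcal P$ and $\bar{\mathcal P}$ be patterns with the same number of unknowns.*

(a) *If the pair is rigid, every split instance has a convex solution set. On every normalized split instance, Algorithm 1 stops at or converges weakly to a solution of* (8). *For $0<\varepsilon\le1$, it finds an $\varepsilon$-solution within $K\varepsilon^{-2-4\nu}$ queries, with $\nu$ as in Lemma 2.6.*

(b) *If the pair is not rigid, some split instance has a nonconvex solution set, and the normalized split instances are exponentially hard. This holds with $S=I$ and with all data known except one operator. If all classes are simple, it holds for gradient instances.*

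*Proof* (a) Let $z$ be arbitrary and let $z'$ solve (8). Both $\ell_\iota z+w_\iota$ and $\ell_\iota z'$ lie on the graph of $U_\iota$. Hence
$$q_\iota(\ell_\iota(z-z')+w_\iota)\ge0.$$
Multiply by $p_\iota$, expand and sum. Every equation has a form with multiplier at least $1$, so (5) and (9) give
$$
\langle G(z,\eta),z-z'\rangle\ge c_0r(z)^2-2\eta\|z-z'\|^2. \tag{10}
$$

If $z$ is a convex combination of two solutions, take the same combination of their inequalities (10). The left side vanishes, and letting $\eta\to0$ gives $r(z)=0$. This proves convexity, since every solvable instance can be normalized.

Let $\Omega$ be the set of solutions within distance $R$ of $z^*$. If $\|z_n-z^*\|\le R$, then (10) gives $\Omega\subset\mathcal H_n$. By induction all iterates stay in that ball, and for $z'\in\Omega$,
$$
\|z_n-z'\|^2-\|z_{n+1}-z'\|^2\ge\frac{c_0^2r(z_n)^4}{4\|G_n\|^2}\ge K^{-1}r(z_n)^2\eta_n^{2\nu}.
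$$
Consequently $r(z_n)\to0$, and $r(z_n)\le\varepsilon$ for some $n\le K\varepsilon^{-2-4\nu}$. The $x$-part of that iterate is a $K\varepsilon$-solution. This proves the query bound.

Let $\hat z$ be the weak limit of a subsequence of $\{z_n\}$. Each $\ell_\iota z_n$ is within $r(z_n)$ of the graph of $U_\iota$. For fixed $\eta$, inequality (10) therefore holds with $z=\hat z$ and $z'=z_n$, up to an error that tends to zero. Passing to the limit gives $c_0r(\hat z)^2\le8\eta R^2$ for every $\eta$. Thus $\hat z\in\Omega$. The sequence is Fejér monotone with respect to $\Omega$, so Opial's lemma gives weak convergence.

(b) **A model instance.** Take a null configuration $(\xi,v)$ in a space $E$ of even dimension, with linear mappings $L_j$ from Lemma 2.4. Let $X=\mathbb R^n$ and $H=(E\otimes X)\oplus\mathbb R^m\oplus\mathbb R$. Put
$$
C=\operatorname{conv}\{(\xi_i\otimes s,\mathbf b_i):\|s\|\le1,\ 1\le i\le m\}\times[-1,1],
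$$
$$
T_j(y,h,t)=\big(L_jy,\ c_jh+K_1\mathbf b_i/|J_i|,\ c_jt\big),\qquad j\in J_i.
$$
For $\|s\|=1$, define $x(s)_i=(\xi_i\otimes s,\mathbf b_i,0)$. At $x=x(s)$,
$$
x_i-M_i(x)=\Big(\big(\xi_i-\textstyle\sum_{j\in J_i}v_j\big)\otimes s,\ O(1)-K_1\mathbf b_i,\ 0\Big).
$$
Its inner product with $(\xi_l\otimes s',\mathbf b_l,t)-x_i$ is $f_i\langle s,s'-s\rangle\ge0$ if $l=i$, and $K_1+O(1)$ if $l\ne i$. For a large $K_1$ independent of $n$, every $x(s)$ is therefore a solution.

**Hiding the solutions.** Suppose that pair $j_0\in J_{i_0}$ is slack. Then $u=(W\xi)_{j_0}\ne0$. Put $\sigma y=u\cdot y/\|u\|^2$. Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1/4,\infty)$. For a unit vector $\omega\in X$, let
$$
\Phi_\omega(y,h,t)=\sin t\,\big[1-\psi(\|\sigma y-\omega\|^2)-\psi(\|\sigma y+\omega\|^2)\big].
$$
Its Hessian is bounded independently of $n$ and $\omega$. Since $L_{j_0}$ and $c_{j_0}I$ are interior, we may replace $T_{j_0}$ by $T_{j_0}+\delta\nabla\Phi_\omega$ for a fixed small $\delta\in(0,1)$. Call the result the *perturbed model*. It still has the solutions $x(\pm\omega)$, where the perturbation vanishes.

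Let $x$ be an $\varepsilon$-solution of the perturbed model in which every last coordinate has absolute value at most $\varepsilon$. Let $y$ be the first block of $(Wx)_{j_0}$. If $\varepsilon$ is a small enough constant, then
$$
\min_\pm\|\sigma y\pm\omega\|\le\tfrac12. \tag{11}
$$
Indeed, otherwise the last coordinates of $M_{i_0}(x)$ and of $P_CM_{i_0}(x)$ would be $\delta+O(\varepsilon)$.

**The split instance.** Take $S=I$. There are two ways in which rigidity can fail.

If the slack pair belongs to $\mathcal P$, use its perturbed model as the first system. Take $H_2=\mathbb R$, $Q=\{0\}$, $\bar T_j=\bar c_jI$ and $A(y,h,t)=t$. The second system forces the last coordinates of an $\varepsilon$-solution to be at most $\varepsilon$ in absolute value.

Otherwise the slack pair occurs in a null configuration $(\bar\xi,\bar v)$ with $\bar\xi\in V\otimes\bar E$. By taking an orthogonal sum, choose a null configuration $(\xi,v)$ of $\mathcal P$ for which the vectors $(\langle\xi_i,e\rangle)_i$ fill $V$. Every linear relation among the $\xi_i$ then holds among the $\bar\xi_i$. Hence $B\xi_i=\bar\xi_i$ for some linear $B$. After scaling $(\bar\xi,\bar v)$, we have $\|B\|\le1$. Use the model of $(\xi,v)$, the perturbed model of $(\bar\xi,\bar v)$, and $A(y,h,t)=(By,h,0)$. Then $Ax(s)=\bar x(s)$, and the last coordinates of $Ax$ always vanish.

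In both cases $x(\pm\omega)$ solve the split instance, and every $\varepsilon$-solution yields a point satisfying (11). The midpoint of $x(\omega)$ and $x(-\omega)$ yields $\sigma y=0$, so it is not a solution.

Finally, choose $\omega$ as in (4). A fixed point lies within $1/2$ of $\pm\omega$ with probability at most $2e^{-n/8}$. Until a query satisfies (11), all answers agree with those for the function $\sin t$ in place of $\Phi_\omega$. An algorithm with $N$ queries therefore succeeds with probability at most $2(N+1)e^{-n/8}$. The dimensions are $O(n)$, and a fixed rescaling normalizes the instances. For simple classes, all $L_j$ are symmetric, so all operators are gradients. □

A normalized single system always has a solution in finite dimension, by Brouwer's theorem. Its solutions cannot be removed as in the last proof, and the lower bound requires Lemma 2.8.

**Theorem 3.2** *Consider the normalized instances of a pattern $\mathcal P$.*

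(a) *If every component is monotone, every instance has a solution. In finite dimension, $K/\varepsilon$ queries suffice to find an $\varepsilon$-solution, $0<\varepsilon\le1$.*

(b) *Otherwise the instances are exponentially hard. Moreover, for some $\varepsilon_0>0$, every infinite-dimensional Hilbert space carries an instance with no $\varepsilon_0$-solution.*

(c) *Let all classes be simple. If every nonmonotone component has one element, $K/\varepsilon^2$ queries suffice for finite-dimensional gradient instances. Otherwise both conclusions of* (b) *hold for gradient instances.*

*Proof* **Upper bounds.** Order the components so that each depends only on itself and on earlier ones. Solve them in turn, keeping the earlier unknowns fixed. Later choices do not affect earlier residuals.

On a monotone component, $(x_i-M_i(x))_{i\in\Sigma}$ is Lipschitz and monotone for the inner product $\sum p_i\langle x_i,y_i\rangle$. The projection onto $C^\Sigma$ still acts coordinatewise, and
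$$\|x_i-P_CM_i(x)\|\le\operatorname{dist}(M_i(x)-x_i,N_C(x_i)).$$
Lemma 2.7 now proves (a).

On a one-element component of a gradient instance, $x_i\mapsto x_i-M_i(x)$ is an $L$-Lipschitz gradient $\nabla\phi$. The step $x^+=P_C(x-\nabla\phi(x)/L)$ from $x\in C$ satisfies
$$
\phi(x^+)\le\inf_C\phi+4L,\qquad\phi(x^+)\le\phi(x)-\tfrac L2\|x^+-x\|^2.
$$
The residual at $x^+$ is at most $2L\|x^+-x\|$. This gives the upper bound in (c).

For the lower bounds, let $\Sigma$ be a nonmonotone component.

**Step 1: a singular linear system.** We construct interior mappings $L_j$ on some $E$, symmetric for simple classes. We also construct a set $\Lambda\subset\Sigma$, containing $1$ after renumbering, and linearly independent unit vectors $e_i$ and numbers $t_i\ge0$ for $i\in\Lambda$. Put
$$
Y_{il}=\sum_{j\in J_i}W_{jl}\langle e_i,L_je_l\rangle,\qquad Z=I+\operatorname{diag}(t_i)-Y.
$$
Let $Z'$ be the principal submatrix on $\Lambda'=\Lambda\setminus\{1\}$. The required properties are these:

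1. All principal minors of $Z'$ are positive.
2. $Z\kappa=0$ for some $\kappa$ with $\kappa_1=1$.
3. For some $j_0\in J_1$, the vector $u=\sum_{l\in\Lambda}W_{j_0l}\kappa_le_l$ is nonzero. If $|\Sigma|\ge2$, it is not parallel to $e_1$.

Take the configuration of Lemma 2.5, with $\dim E\ge m$ even, and apply Lemma 2.4. Since the inequalities $f_i<0$ are strict, we may perturb so that all $L_j$ are interior and the $\xi_i$, $i\in\Sigma$, are linearly independent. With $e_i=\xi_i/\|\xi_i\|$, these inequalities read
$$\sum_{l\in\Sigma}Y_{il}\|\xi_l\|>\|\xi_i\|.$$
Thus $I-Y+\operatorname{diag}(\lambda_i)$ is singular for some $\lambda_i>0$. Expanding its determinant in the $\lambda_i$ shows that $I-Y$ has a negative principal minor. So some principal submatrix of $Y$ has a real eigenvalue greater than $1$.

Let $\rho>1$ be the largest real eigenvalue of any principal submatrix. Restrict to a minimal index set $\Lambda$ that attains it, and put $t_i=\rho-1$. Then $Z$ is singular and all its proper principal minors are positive. Its kernel vector therefore has no zero entry. This gives properties 1 and 2.

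If $|\Lambda|\ge2$, then $Z_{11}>0$ forces $Y_{1l}\ne0$ for some $l\ne1$, and property 3 follows by linear independence. If $\Lambda=\Sigma=\{1\}$, property 3 follows from $Y_{11}>1$.

It remains to treat $\Lambda=\{1\}\ne\Sigma$. Replace $\Lambda$ by a shortest cycle $1\to l_1\to\dots\to l_N\to1$. Keep $e_1$, and choose the other unit vectors so that the family is linearly independent and no two are orthogonal. Add small generic multiples of $I$ to the $L_j$. Then $Y_{11}>1$ still holds, and $Y_{il}\ne0$ on every edge of the cycle.

Take $t_l=t$ large for $l\ne1$, which gives property 1. Define
$$
\kappa_{\Lambda'}=(Z')^{-1}Y_{\Lambda'1}=\sum_{p\ge0}(1+t)^{-p-1}Y_{\Lambda'\Lambda'}^pY_{\Lambda'1},\qquad t_1=Y_{11}-1+Y_{1\Lambda'}\kappa_{\Lambda'}.
$$
For large $t$ we have $t_1>0$ and property 2. The cycle provides the unique shortest walk in $\Lambda$ from $l_1$ to $1$. The first nonzero term of the series for $\kappa_{l_1}$ comes from that walk, so $\kappa_{l_1}\ne0$ for large $t$. The edge $1\to l_1$ now gives property 3.

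**Step 2: the instance.** Let $g\in\mathcal G(X)$ and $\sigma y=u\cdot y/\|u\|^2$. If $|\Sigma|=1$, put $\Psi(y)=e_1\otimes g(\sigma y)$. Otherwise choose $u'\perp u$ with $\langle u',e_1\rangle=1$, and put
$$
\Psi(y)=\nabla_y\langle\chi(u'\cdot y),g(\sigma y)\rangle .
$$
In both cases $\Psi$ is bounded and Lipschitz, uniformly in $X$ and $g$. It is computed from one value of $(g,g')$, and
$$
e_1\cdot\Psi(u\otimes s)=g(s). \tag{12}
$$
Fix $\delta>0$ so small that $L_{j_0}-\delta\Psi\in\mathcal K_{j_0}$ for all $X$ and $g$.

By property 1, $\det(Z'+\operatorname{diag}\lambda)$ is a multiaffine polynomial in $\lambda$ with all coefficients positive. The cofactors are also multiaffine. Hence
$$K_2=\sup_{\lambda\ge0}\|(Z'+\operatorname{diag}\lambda)^{-1}\|<\infty.$$
Put $R_i=2K_2(\|Z_{\Lambda'1}\|+1)$ for $i\in\Lambda'$, and $R_i=1$ otherwise. For $i\notin\Lambda$ put $e_i=0$ and $t_i=0$.

For a small $\eta>0$, define in $H=(E\otimes X)\oplus\mathbb R^m$
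$$
C_i=\{(e_i\otimes s,h\mathbf b_i):\|s\|\le R_i,\ 0\le h\le1-\eta t_i\|s\|^2/2\},\qquad C=\operatorname{conv}\bigcup_iC_i.
$$
The $C_i$ are convex and weakly compact, so $C$ is closed. Set
$$
T_j(y,h)=\big(L_jy-\mathbf 1_{j=j_0}\delta\Psi(y),\ c_jh+\mathbf b_i/(\eta|J_i|)\big),\qquad j\in J_i.
$$
Then $T_j\in\mathcal K_j$. If the classes are simple and $|\Sigma|\ge2$, this is a gradient instance.

**Step 3: recovering a point of small gap.** Implied constants below do not depend on $\eta$, $X$ or $g$. Given an $\eta$-solution, replace it by $(P_CM_i(x))_i$. The new point satisfies $x_i\in C$ and
$$
\langle x_i-M_i(x),x_i-x'\rangle\le O(\eta)\qquad(x'\in C). \tag{13}
$$
Also, $x_i-M_i(x)=O(1)-(0,\mathbf b_i)/\eta$.

Let $h_i$ be the $\mathbf b_i$-coordinate of $x_i$. Taking $x'=(0,\mathbf b_i)$ in (13) gives $h_i\ge1-O(\eta)$. When $x_i$ is written as a convex combination of points of $C_1,\dots,C_m$, the point of $C_i$ must therefore have weight $1-O(\eta)$. Hence, for some $\|s_i\|\le R_i$,
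$$
x_i=(e_i\otimes s_i,\mathbf b_i)+O(\eta),\qquad h_i\le1-\eta t_i\|s_i\|^2/2.
$$

For $i\in\Lambda$ put
$$
\phi_i=(Zs)_i+\mathbf 1_{i=1}\,\delta\,e_1\cdot\Psi\Big(\sum_{l\in\Lambda}W_{j_0l}\,e_l\otimes s_l\Big).
$$
In (13), take $x'=(e_i\otimes s',(1-\eta t_i\|s'\|^2/2)\mathbf b_i)$ with $\|s'\|\le R_i$. We obtain
$$
\langle\phi_i-t_is_i,s_i-s'\rangle+\tfrac{t_i}2(\|s_i\|^2-\|s'\|^2)\le O(\eta).
$$
Equivalently, $\langle\phi_i,s_i-s'\rangle\le\frac{t_i}2\|s_i-s'\|^2+O(\eta)$. Replace $s'$ by $s_i+\sqrt\eta(s'-s_i)$ and maximize over $s'$. This gives
$$
\langle\phi_i,s_i\rangle+R_i\|\phi_i\|=O(\sqrt\eta). \tag{14}
$$

For $i\in\Lambda'$ let $\lambda_i=\|\phi_i\|/R_i$. Then
$$\|\phi_i+\lambda_is_i\|^2\le2\lambda_i(\langle\phi_i,s_i\rangle+R_i\|\phi_i\|)=O(\sqrt\eta),$$
so $(Z'+\operatorname{diag}\lambda)s_{\Lambda'}=-Z_{\Lambda'1}s_1+O(\eta^{1/4})$. For small $\eta$, the choice of $R_i$ gives $\|s_i\|\le R_i/2$. By (14), $\phi_i=O(\sqrt\eta)$ on $\Lambda'$.

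Properties 1 and 2 now give $s_i=\kappa_is_1+O(\sqrt\eta)$. By (12), $\phi_1=\delta g(s_1)+O(\sqrt\eta)$. Thus (14) with $i=1$ yields
$$\operatorname{gap}_g(s_1)=O(\sqrt\eta).$$

If $y_1$ is the first block of $x_1$, the projection of $e_1\cdot y_1$ onto the unit ball is $s_1+O(\eta)$. For a fixed small $\eta$, its gap is less than $c_*$. After a fixed rescaling of $C$, Lemma 2.8 proves (b) and the rest of (c). For the infinite-dimensional assertion, note that $H$ is then isometric to $X$. □

## 4 Application

Let $m\ge2$, and let $W$ be an irreducible stochastic matrix with stationary distribution $\pi$. Take $J_i=\{i\}$ and $T_i=I-\zeta D_i$, where $D_i$ is $d_i$-inverse strongly monotone. This pattern has one component. Put $\theta_i=\zeta/(4d_i)$ and
$$
\mathcal E(\xi)=\sum_i\pi_i\big(\langle\xi_i,h_i\rangle-\theta_i\|h_i\|^2\big),\qquad h=\xi-W\xi .
$$

**Lemma 4.1** *If $\mathcal E\ge0$ on $\mathbb R^m$, the component is monotone. In that case no null configuration has a slack pair, and every null configuration satisfies $\mathcal E(\xi)=0$ and $(1-2\theta_i)h_i=0$. Otherwise there is a configuration in which every $f_i<0$ and every pair is slack.*

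*Proof* Write $u=W\xi$ and $w=u-v$. The form of the $i$th class is $q_i=\langle u_i,w_i\rangle-\|w_i\|^2/(4\theta_i)$. Completing squares gives
$$
\sum_i\pi_if_i=\mathcal E(\xi)+\sum_i\pi_i\Big(q_i+\frac{\|w_i+2\theta_ih_i\|^2}{4\theta_i}\Big). \tag{15}
$$
If $\mathcal E\ge0$, the weights $\pi$ prove monotonicity. For a null configuration, every term in (15) then vanishes. From $w_i=-2\theta_ih_i$ and $q_i=0$ we get $\langle\xi_i,h_i\rangle=\|h_i\|^2/2$. Hence $0=f_i=(1-2\theta_i)\|h_i\|^2/2$.

Now let $\phi\in\mathbb R^m$ have $\mathcal E(\phi)=-2\mu<0$, and put $h=\phi-W\phi$. The range of $I-W$ is $\pi^\perp$, so some $y\in\mathbb R^m$ satisfies
$$(y-Wy)_i+\phi_ih_i-\theta_ih_i^2=-2\mu\quad\text{for all }i.$$
In $\mathbb R^2$ take
$$
\xi_i=(1+t^2y_i,\ t\phi_i),\qquad w_i=\big(t^2(2\theta_i\phi_ih_i-\theta_ih_i^2+\mu),\ -2t\theta_ih_i\big). \tag{16}
$$
Expansion gives $q_i=\mu t^2+O(t^4)$ and $f_i=-\mu t^2+O(t^4)$. Any small $t>0$ will do. □

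**Theorem 4.2** *Fix $a\in[0,1)$ and $\zeta,\bar\zeta,d,\bar d>0$. Let the $D_i$ and $\bar D_i$ range over the $d$- and $\bar d$-inverse strongly monotone mappings, and let $\zeta^*(a)$ be given by* (3).

(i) *System* (1) *falls under Theorem 3.2*(a) *if $\zeta\le\zeta^*(a)$, and under Theorem 3.2*(b) *otherwise.*

(ii) *If $(a,\zeta)\ne(0,2d)$, the SMSVIP is rigid exactly when $\zeta\le\zeta^*(a)$. If $(a,\zeta)=(0,2d)$, it is rigid exactly when $\bar\zeta\le2\bar d$. For $\zeta<\zeta^*(a)$, Algorithm 1 can use fixed multipliers and needs $O(\varepsilon^{-2})$ queries on normalized instances.*

(iii) *The boundaries between the tractable and hard cases are unchanged if all $D_i,\bar D_i$ must also be gradients of convex functions.*

(iv) *If the $D_i$ range instead over the monotone $\ell$-Lipschitz mappings, both problems are exponentially hard for all $\zeta,\ell>0$.*

*Proof* Put $b=1-a$ and $\theta=\zeta/(4d)$. For (1),
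$$
W=\begin{pmatrix}a&b&0\\a&0&b\\1&0&0\end{pmatrix},\qquad\pi\propto(1,b,b^2).
$$
The form $\mathcal E$ is unchanged by adding a constant vector. At $(0,y,z/\sqrt b)$ it is a positive multiple of
$$
(1-(1+b)\theta)(y^2+z^2)+\sqrt b\,(2\theta-1)yz.
$$
This form is nonnegative exactly when $2-2(1+b)\theta\ge\sqrt b\,|2\theta-1|$, that is, when
$$
\theta\le\theta^*:=\frac{2+\sqrt b}{2(1+b+\sqrt b)}.
$$
It is positive definite for $\theta<\theta^*$. Lemma 4.1 proves (i), and shows that the split pair is not rigid for $\theta>\theta^*$.

Suppose that $\theta\le\theta^*$ and $(a,\theta)\ne(0,1/2)$. Since $\theta^*>1/2$ for $a>0$, either $\theta\ne1/2$ or $\theta<\theta^*$. In both cases Lemma 4.1 shows that null configurations have $\xi_1=\xi_2=\xi_3$. Such tuples are null with $v=\xi$, so $V=\mathbb R(1,1,1)$. On this subspace, $\bar f_i=\langle\bar u_i,\bar w_i\rangle\ge\bar q_i$. Hence $\bar f_i\le0$ excludes a slack pair, whatever $\bar\zeta$ is.

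If $(a,\theta)=(0,1/2)$, the $T_i$ are arbitrary nonexpansive mappings. Three orthonormal $\xi_i$ with $v_i=\xi_i$ form a null configuration, so $V=\mathbb R^3$. Lemma 4.1, applied to the second system, gives the condition $\bar\zeta\le2\bar d$.

If $\theta<\theta^*$, then (15) gives
$$\sum\pi_i(q_i-f_i)\le-\Delta/K,\qquad\sum\pi_i(\bar q_i-\bar f_i)\le K\Delta,$$
with $\Delta$ as in Lemma 2.6. Suitable fixed multiples of $\pi$ therefore satisfy (5) for every $\eta$, and we may take $\nu=0$. This proves (ii).

The classes are simple and the component has three elements, so the hard instances can be chosen to be gradient instances. Each $D_i=(I-T_i)/\zeta$ is then a monotone gradient, hence the gradient of a convex function. The same holds for $\bar D_i$. This proves (iii).

For (iv), choose $d$ so small that $\zeta>\zeta^*(a)$. Configuration (16) has $\langle u_i,w_i\rangle>0$ and $\|w_i\|=O(t)\|u_i\|$. For small $t$ its pairs are thus slack for the monotone $\ell$-Lipschitz class, and every $f_i<0$. Apply Theorems 3.1(b) and 3.2(b). □

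Part (iii) gives the tractable range of the split minimization system in [23, Sect. 4].

## 5 Examples

**Example 5.1** The two dichotomies have different boundaries. Consider
$$x_1=P_CT_1x_1,\qquad x_2=P_CT_2x_1,$$
with $T_1,T_2$ nonexpansive. Both components are monotone, so $O(1/\varepsilon)$ queries suffice. However, $\xi=v=(1,0)$ is a scalar null configuration whose second pair is slack. With this first pattern, the split problem is exponentially hard for every second pattern.

In the other direction, take $a=3/4$ and $d=\bar d=1$ in Theorem 4.2, so that $\zeta^*=20/7$. For $\zeta=5/2$ and $\bar\zeta=100$, the second system is exponentially hard by itself, while the SMSVIP needs only $O(\varepsilon^{-2})$ queries.

**Example 5.2** In [23, Example 5.1], $a=\zeta=1/2$ and $d=\bar d=1$. The problems $VI(C,D_1)$ and $VI(C,D_3)$ have the unique solutions $(2,-1)$ and $(-2,6)$. The common-solution hypothesis of [23, Theorem 3.1] therefore fails for that example.

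Substitution nevertheless shows that
$$(x_1,x_2,x_3)=\big((2,0),(2,2),(0,3)\big)$$
solves the split system and satisfies $Sx_1=x_1$. It is the only solution, because the right side of (1) is a $1/2$-contraction in the norm $\max_i\|x_i\|$. By Theorems 3.1 and 4.2, Algorithm 1, applied after normalization, converges to this triple.
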